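\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newcommand{\SOOTT}{\textup{\texttt{SOOTT}}\xspace}
\newcommand{\BEST}{\textup{\texttt{BEST}}\xspace}
\newcommand{\IGA}{\textup{\texttt{IGA}}\xspace}
\newcommand{\CoRT}{\textup{\texttt{CoRT}}\xspace}
\newcommand{\DF}{\textup{\texttt{DF}}}
\newcommand{\CR}{\textup{\texttt{CR}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\argmin}{\operatorname*{argmin}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\title{Smoothed Online Optimization for Target Tracking:\\ A Short Proof of the Competitive Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
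We revisit the \textit{Smoothed Online Optimization for Target Tracking} (\SOOTT) problem of Zeynali, Sahebdel, Liu, Hajiesmaili and Sitaraman. Their main theorem bounds the cost of the online algorithm \BEST by an explicit constant times the cost of \IGA, a greedy benchmark that sees the adversary's current target. We prove this theorem with one chain of three inequalities, followed by the triangle and Cauchy--Schwarz inequalities. The proof needs no auxiliary value function, no sensitivity analysis of minimizers and no tuning of parameters. It gives a strictly smaller constant, which stays finite without strong convexity, and it applies on every closed convex domain. The same setup gives the competitive ratio of \IGA in a few lines. We also show that the guarantee stated for the learning-augmented algorithm \CoRT needs correction, and we prove a corrected version.
\end{abstract}

\section{Introduction}

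This paper simplifies the analysis of \textit{Smoothed Online Optimization for Target Tracking} (\SOOTT), a problem posed by Zeynali et al.~\cite{soott}.\footnote{Statements and numbering from \cite{soott} refer to the arXiv version of September 2025. We have not compared them with the proceedings version.} An agent acts in rounds and is charged for three things: (1) the distance from a moving average of its actions to a known target, (2) the distance from its action to a hidden target, and (3) its movement. The model is meant for clusters that must sustain long training jobs, serve unpredictable inference requests, and avoid frequent reallocation.

The worst-case theory in \cite{soott} has two steps. A greedy benchmark, \IGA, is told the current hidden target and is competitive against the offline optimum under a condition on the parameters. A fully online algorithm, \BEST, simulates \IGA one round late and loses only a constant factor against it. The second step \cite[Theorem~3.2]{soott} deals with the hidden target, and the learning-augmented bounds are expressed in terms of it. We refer to it as the main theorem.

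Its existing proof is close to the analysis of Optimistic ROBD by Shi et al.~\cite{shi}. Both measure errors by the distance between the hidden target and a guess of it, and so both must study how the greedy step depends on the target. Appendix~\S\ref{app:lit} reviews this work.

\textbf{Main contributions.} We leave the algorithms unchanged and replace their analysis.

\emph{Competitive analysis.} We prove the main theorem for all parameter values, with a smaller constant (Theorem~\ref{thm:best}). We also recover the competitive ratio of \IGA (Theorem~\ref{thm:iga}), so the guarantee for \BEST against the offline optimum is proved here in full.

\emph{Learning-augmented analysis.} The guarantee for \CoRT in \cite[Theorem~4.4]{soott} does not hold as written (Proposition~\ref{prop:counter}). We prove a substitute (Theorem~\ref{thm:cort}). The competitive analysis does not depend on this part.

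\emph{Technical novelty.} Our proof of the main theorem never varies the hidden target. With the history of \IGA held fixed, \BEST minimizes a quadratic $Q$ and \IGA minimizes $Q+F$, where $F$ is the adversarial cost. We insert each minimizer into the other's problem. This removes three parts of the original proof: the value function $g_t(u)$ and the long verification of its strong convexity \cite[Lemma~B.3]{soott}, the Lipschitz stability of the minimizer \cite[Lemma~B.2]{soott}, and the three free parameters chosen to cancel an additive error. Two elementary estimates are shared with that proof, one for sliding windows and one for nonnegative smooth functions. We prove each where it is used.

\section{Problem Formulation}

\noindent\textbf{Model and problem statement.}
Fix an integer $w\ge0$ and weights $\lambda_1,\lambda_2>0$. In round $t=1,\dots,T$ the agent sees $\tau_t\in\R^d$ and a function $f_t$, picks $y_t\in\D\subseteq\R^d$, and then learns $u_t\in\R^d$. We regard a sequence $y=(y_1,\dots,y_T)$ as one vector, with $\|y\|^2=\sum_t\|y_t\|^2$. Its cost is $C(y)=P(y)+F(y)$, where
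\[
P(y)=\sum_{t=1}^T\bigg(\Big\|\frac{y_t+\sum_{i=1}^w y_{t-i}}{w+1}-\tau_t\Big\|^2+\lambda_2\|y_t-y_{t-1}\|^2\bigg),
\qquad
F(y)=\lambda_1\sum_{t=1}^T f_t(y_t-u_t).
\]

\begin{assumption}[Adversarial Cost]
Each $f_t:\R^d\to\R_{\ge0}$ has its minimum at the origin, is $m$-strongly convex, and has an $\ell$-Lipschitz gradient. In particular $0<m\le\ell$.
\end{assumption}

\begin{assumption}[Initialization]
Every action sequence equals $0$ at times $t\le0$.
\end{assumption}

These are the assumptions of \cite{soott}. That paper calls $\D$ compact, while its proofs treat the algorithms' minimizations as unconstrained. To cover both uses, we let $\D$ be any nonempty closed convex set, including $\R^d$. For nonconvex $\D$ the main theorem can fail (Remark~\ref{rem:domain}). We write
\[
a=\frac1{(w+1)^2}+\lambda_2,\qquad c=\frac{w^2}{(w+1)^2}+\lambda_2,\qquad \mu=\frac{m\lambda_1}2,\qquad L=\frac{\ell\lambda_1}2 .
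\]
Here $a$ is the weight of the current action in $P$, and $c$ measures the weight of the history.

\noindent\textbf{Competitive analysis.}
The \emph{degradation factor} $\DF(A_1,A_2)$ is the least $r$ such that algorithm $A_1$ pays at most $r$ times the cost of $A_2$ on every instance with the given parameters and domain. The \emph{competitive ratio} $\CR(A_1)$ is the degradation factor relative to the offline optimum.

\section{Robust Online Algorithms for \SOOTT}

This section recalls the two algorithms of \cite{soott} and states their guarantees.

\subsection{\IGA: The Informed Benchmark}

The benchmark knows $u_t$ in round $t$ and plays
\[
\hat x_t=\argmin_{z\in\D}\ q_t(z)+\lambda_1f_t(z-u_t),
\quad\text{where}\quad
q_t(z)=\Big\|\frac{z+\sum_{i=1}^w\hat x_{t-i}}{w+1}-\tau_t\Big\|^2+\lambda_2\|z-\hat x_{t-1}\|^2 .
\]

\begin{theorem}[{\cite[Theorem~3.1]{soott}}]\label{thm:iga}
If $2w^2<2+m\lambda_1(w+1)^2$, or equivalently $c<a+\mu$, then
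\[
\CR(\IGA)\le1+\frac{c}{a+\mu-c}=1+\frac{2(\lambda_2(w+1)^2+w^2)}{m\lambda_1(w+1)^2+2-2w^2}.
\]
\end{theorem}

The proof is in Appendix~\S\ref{app:iga}.

\subsection{\BEST: A Smaller Constant by Direct Comparison}

The function $q_t$ depends only on $\tau_t$ and on earlier rounds, so an online agent can compute it. \BEST plays
\[
x_t=\argmin_{z\in\D}\ q_t(z).
\]

\begin{theorem}[Main theorem]\label{thm:best}
Let $\eta=2/(w+1)^2+m\lambda_1+2\lambda_2$. Then
\[
\DF(\BEST,\IGA)\ \le\ \underbrace{2+\frac La+\frac{cL}{a(a+\mu)}}_{B_0}
\ <\ \underbrace{1+\frac\ell m\cdot\frac{\eta^2+2\lambda_1\ell(1+\lambda_2)}{\eta(\eta-m\lambda_1)}}_{B}.
\]
\end{theorem}

The constant $B$ is that of \cite[Theorem~3.2]{soott}. Under the condition of Theorem~\ref{thm:iga}, the two theorems give $\CR(\BEST)\le B_0(a+\mu)/(a+\mu-c)$.

The proof is in Appendix~\S\ref{app:best}. In outline, \IGA pays $\sum_tq_t(x_t)$ plus a surplus $G\ge0$. The optimality of the two algorithms and the smoothness of $F$ place $F(x)$ between $G+(a+\mu)\|x-\hat x\|^2$ and $(1+L/a)G$. Thus $G$ controls both the adversarial cost of \BEST and its distance from \IGA. That distance in turn controls the effect of using the wrong history.

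\begin{remark}\label{rem:lower}
The proof of the bound $B_0$ also works for $m=0$, whereas $B\to\infty$ as $m\to0$. The term $L/a$ is necessary. Take $T=d=1$, $\D\supseteq[0,1]$, $\tau_1=0$, $u_1=1$ and $f_1(z)=\ell z^2/2$. Then \BEST pays $L$ and \IGA pays $\min_z\{az^2+L(z-1)^2\}=aL/(a+L)$, a ratio of $1+L/a$.
\end{remark}

\begin{remark}\label{rem:domain}
Convexity of $\D$ cannot be dropped. In the example above, take $\D=\{-1,1\}$, $m=\ell$ and $\tau_1\uparrow0$. Then \BEST plays $-1$ and \IGA plays $1$. The ratio tends to $1+4L/a$, which exceeds $B=L/a+O(1)$ for large $L$.
\end{remark}

\section{Learning-Augmented Algorithms for \SOOTT}

Now suppose that the agent receives a prediction $\hat u_t$ of $u_t$. Its \emph{robustness} is its degradation factor relative to \IGA under arbitrary predictions. Its \emph{consistency} is the same quantity when $\hat u=u$.

\subsection{\CoRT: A Corrected Guarantee}

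The algorithm \CoRT of \cite{soott} has a parameter $\theta>0$ and starts with $D_1=0$. In round $t$ it projects $\hat u_t$ onto the ball of radius $\theta D_t$ around $x_t$, obtaining $\tilde u_t$. Its action and update are
\[
\tilde x_t=\argmin_{z\in\D}\ q_t(z)+\lambda_1f_t(z-\tilde u_t),\qquad
D_{t+1}^2=D_t^2+\|u_t-x_t\|^2-\theta^{-2}\|\tilde u_t-x_t\|^2 .
\]
Abbreviate $\DF=\DF(\BEST,\IGA)$. Theorem~4.4 of \cite{soott} asserts robustness $\DF\cdot(1+O(\theta^2))$ and consistency at most
\begin{equation}\label{eq:claimed}
\psi(\theta)+(1-\psi(\theta))\,\DF+\frac{2\lambda_1\lambda_2\ell^2}{m\eta(\eta-m\lambda_1)}\cdot\frac{\theta^2}{1+\theta^2},
\end{equation}
where $\psi$ increases from $\psi(0)=0$ to $\psi(\infty)=1$.

\begin{proposition}\label{prop:counter}
Let $d=1$ and $m=\ell$.
\begin{enumerate}
\item[(i)] If $\D\supseteq[0,1]$, the consistency of \CoRT exceeds \eqref{eq:claimed} for all large $\theta$.
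\item[(ii)] If $\D=\R$ and $w=0$, its robustness is at least $\DF+\theta L/a$. Hence it is not $\DF\cdot(1+O(\theta^2))$ as $\theta\to0$.
\end{enumerate}
\end{proposition}

The next theorem allows for both effects, through an additive term and a term linear in $\theta$.

\begin{theorem}\label{thm:cort}
Let $K=\frac{L}{a+\mu}\sqrt{1+4\lambda_2+L}$ and $k=K/\sqrt\mu$. For arbitrary predictions,
\[
C(\tilde x)\le(1+k\theta)^2\,C(x).
\]
If $\hat u=u$, then with $R=\max_t\|u_t-x_t\|$,
\[
\sqrt{C(\tilde x)}\le\sqrt{C(\hat x)}+K\sqrt{\max\{1-\theta^2,0\}\,C(x)/\mu+R^2}.
\]
\end{theorem}

The proofs are in Appendices~\S\ref{app:counter} and~\S\ref{app:cort}.

\begin{remark}
The first bound gives the robustness asserted in \cite{soott} whenever $\theta$ is bounded away from $0$. It gives it for all $\theta$ if $\DF$ is read as the constant $B$, because Cauchy--Schwarz yields $B_0(1+k\theta)^2\le B\big(1+\frac{B_0k^2}{B-B_0}\theta^2\big)$. For $\theta\ge1$, the second bound reads $C(\tilde x)\le(\sqrt{C(\hat x)}+KR)^2$.
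\end{remark}

\section{Concluding Remarks}

The guarantee for \BEST follows from comparing the minimizers of two functions that share a quadratic part. When $d=1$ and $\D\supseteq[0,1]$, our results place its degradation factor between $1+L/a$ and $B_0$. For quadratic costs ($m=\ell$) these differ by less than $1+c/a$, whatever the value of $\lambda_1$. We have not determined the exact factor.

\appendix

\section{Additional Literature Review}\label{app:lit}

\textbf{Greedy algorithms with known costs.} Goel et al.~\cite{goel} analyze a regularized greedy algorithm, ROBD, through the quadratic growth of each round's objective around its minimizer. Shi et al.~\cite{shi} extend this to longer memory, and \cite{soott} adapts it to \IGA. Our proof of Theorem~\ref{thm:iga} is that argument applied to the whole trajectory at once, which makes the potential function unnecessary. Bounding a memory term by its operator norm on trajectories is familiar from small-gain arguments in control~\cite{zames}. Zhang et al.~\cite{zhang} give simple competitive analyses of greedy algorithms under weaker growth conditions, with one step of memory and the current cost known.

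\textbf{Hidden targets.} The idea of acting from the simulated history of an informed algorithm appears in Optimistic ROBD~\cite{shi}, as does the strong convexity of the greedy value as a function of the target. Pan et al.~\cite{pan} extend that algorithm to longer delays and nonlinear switching costs. The only earlier proof of the main theorem that we know is the one in \cite{soott}.

\textbf{Borrowed estimates.} The window estimate inside Lemma~\ref{lem:history} is \cite[Lemma~B.4]{soott}. Inequality~\eqref{eq:smooth} is a case of \cite[Lemma~4]{shi}, quoted as \cite[Proposition~B.1]{soott}. For \CoRT only, we use a constrained version of \cite[Lemma~B.2]{soott} and the self-bounding property of nonnegative smooth functions (see~\cite{srebro}). All four are proved below.

\section{Proofs of the Theoretical Results}

Fix an instance, and with it the sequence $\hat x$. Put $Q(y)=\sum_tq_t(y_t)$. This is $P(y)$ with the history of $y$ replaced by that of \IGA, so $C(\hat x)=Q(\hat x)+F(\hat x)$.

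Both $Q$ and $F$ are separable over rounds. Hence, on $\D^T$, the sequence $x$ minimizes $Q$ and the sequence $\hat x$ minimizes $Q+F$. These functions are strongly convex with moduli $2a$ and $2(a+\mu)$. At a minimizer over a convex set, the derivative in every feasible direction is nonnegative. So for all $y\in\D^T$,
\begin{align}
Q(x)+a\|y-x\|^2&\le Q(y),\label{eq:optbest}\\
C(\hat x)+(a+\mu)\|y-\hat x\|^2&\le Q(y)+F(y).\label{eq:optiga}
\end{align}

\begin{lemma}[Changing the history]\label{lem:history}
For every $y$, we have $\big|\sqrt{P(y)}-\sqrt{Q(y)}\big|\le\sqrt c\,\|y-\hat x\|$.
\end{lemma}

\begin{proof}
Let $e=y-\hat x$, and let $S$ be the delay $Se=(0,e_1,\dots,e_{T-1})$, which does not increase norms. Each of $\sqrt{P(y)}$ and $\sqrt{Q(y)}$ is the norm of a vector that lists the tracking residuals and the weighted switching residuals. The two vectors differ by
\[
\Big(\frac{Se+\dots+S^we}{w+1},\ -\sqrt{\lambda_2}\,Se\Big),
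\]
whose squared norm is at most $\big(\frac{w^2}{(w+1)^2}+\lambda_2\big)\|e\|^2=c\|e\|^2$. Apply the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iga}}\label{app:iga}

\begin{proof}
Let $y\in\D^T$ and $e=y-\hat x$. By \eqref{eq:optiga}, Lemma~\ref{lem:history} and $P\le C$,
\[
C(\hat x)+(a+\mu)\|e\|^2\le\big(\sqrt{P(y)}+\sqrt c\,\|e\|\big)^2+F(y)\le C(y)+2\sqrt{c\,C(y)}\,\|e\|+c\|e\|^2 .
\]
Maximizing the resulting quadratic in $\|e\|$ gives
\[
C(\hat x)-C(y)\le2\sqrt{c\,C(y)}\,\|e\|-(a+\mu-c)\|e\|^2\le\frac{c}{a+\mu-c}\,C(y).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}\label{app:best}

\begin{proof}
Let $e=x-\hat x$ and $G=C(\hat x)-Q(x)$. Since $F$ is nonnegative everywhere and $\nabla F$ is $2L$-Lipschitz,
\begin{align*}
F(x)&\le F(\hat x)+\langle\nabla F(\hat x),e\rangle+L\|e\|^2,\\
0\le F\big(\hat x-\tfrac aLe\big)&\le F(\hat x)-\tfrac aL\langle\nabla F(\hat x),e\rangle+\tfrac{a^2}L\|e\|^2 .
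\end{align*}
Adding $L/a$ times the second line to the first gives
\begin{equation}\label{eq:smooth}
F(x)\le\big(1+\tfrac La\big)\big(F(\hat x)+a\|e\|^2\big).
\end{equation}
Now take $y=x$ in \eqref{eq:optiga} and $y=\hat x$ in \eqref{eq:optbest}. We obtain the chain
\begin{equation}\label{eq:chain}
G+(a+\mu)\|e\|^2
\ \overset{\eqref{eq:optiga}}{\le}\ F(x)
\ \overset{\eqref{eq:smooth}}{\le}\ \big(1+\tfrac La\big)\big(F(\hat x)+a\|e\|^2\big)
\ \overset{\eqref{eq:optbest}}{\le}\ \big(1+\tfrac La\big)G .
\end{equation}
Its two ends show that $c\|e\|^2\le\rho G$, where $\rho=\frac{cL}{a(a+\mu)}$. By Lemma~\ref{lem:history} and Cauchy--Schwarz,
\[
P(x)\le\big(\sqrt{Q(x)}+\sqrt{\rho G}\big)^2\le(1+\rho)\big(Q(x)+G\big)=(1+\rho)\,C(\hat x).
\]
Since $G\le C(\hat x)$, the chain \eqref{eq:chain} also gives $F(x)\le(1+L/a)\,C(\hat x)$. Adding these two bounds yields $C(x)\le B_0\,C(\hat x)$.

To compare the constants, substitute $\eta=2(a+\mu)$, $\eta-m\lambda_1=2a$ and $\ell/m=L/\mu$:
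\[
B=\Big(1+\frac\ell m\Big)+\frac La+\frac\ell m\cdot\frac{(1+\lambda_2)L}{a(a+\mu)} .
\]
As $\ell\ge m$ and $1+\lambda_2>c$, a termwise comparison gives $B>B_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
(i) Since $D_1=0$, we have $\tilde u_1=x_1$, and so $\tilde x_1=x_1$ for every prediction. The instance of Remark~\ref{rem:lower} then shows that the consistency is at least $1+L/a$ for every $\theta$. For $m=\ell$ and $\theta\to\infty$, the expression \eqref{eq:claimed} tends to $1+\frac La\cdot\frac{\lambda_2}{a+L}$. This is smaller than $1+L/a$ because $\lambda_2<a$.

(ii) Here $f_t(z)=f_t(0)+\ell z^2/2$, so $\hat x_t-x_t=\frac{L}{a+L}(u_t-x_t)$ and $\tilde x_t-x_t=\frac{L}{a+L}(\tilde u_t-x_t)$. Take any instance on which \IGA has positive cost. Append a round with $\tau_{T+1}=u_{T+1}=\hat x_T$ and $f_{T+1}(0)=0$. In that round \IGA and \BEST both play $\hat x_T$ and \IGA pays nothing. So their cost ratio $r$ on the extended instance is at least the original ratio.

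Concatenate $N$ copies of the extended instance, each translated to start at the common final action of the previous copy. Predict $\hat u_t=x_t$ in the first copy, and $\hat u_t=x_t-\theta(u_t-x_t)$ afterwards. After the first copy, $D_t^2$ equals the sum of $|u_s-x_s|^2$ over one copy. By induction, no later prediction is changed by the projection and $D_t$ stays constant.

In every later copy, \CoRT therefore starts from the same point as the other two algorithms and plays $x+\theta(x-\hat x)$. The cost $C$ of one copy is convex, so
\[
C\big(x+\theta(x-\hat x)\big)\ge C(x)+\theta\big(C(x)-C(\hat x)\big).
\]
Letting $N\to\infty$ shows that the robustness is at least $r+\theta(r-1)$. Finally, $r$ can be taken arbitrarily close to $\DF$, and $\DF\ge1+L/a$ by Remark~\ref{rem:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cort}}\label{app:cort}

\begin{proof}
For a target sequence $v$, let $F_v(y)=\lambda_1\sum_tf_t(y_t-v_t)$, and let $X(v)$ minimize $Q+F_v$ on $\D^T$. Then $X(u)=\hat x$ and $X(\tilde u)=\tilde x$. Also $X(x)=x$, since $x$ minimizes both $Q$ and $F_x$.

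Let $y=X(v)$, $y'=X(v')$ and $H=F_v-F_{v'}$, so that $\|\nabla H\|\le2L\|v-v'\|$ everywhere. Adding the analogues of \eqref{eq:optiga} for $v$ and $v'$ gives
\[
2(a+\mu)\|y-y'\|^2\le H(y')-H(y)\le2L\|v-v'\|\,\|y-y'\| .
\]
Thus $X$ is $\frac L{a+\mu}$-Lipschitz.

The window average has operator norm at most $1$, and $\|I-S\|\le2$. So $\nabla C$ is $2M$-Lipschitz, where $M=1+4\lambda_2+L$. Consequently
\[
0\le C\Big(y-\frac{\nabla C(y)}{2M}\Big)\le C(y)-\frac{\|\nabla C(y)\|^2}{4M}\qquad\text{for every }y.
\]
Hence $\sqrt{C+\varepsilon}$ is $\sqrt M$-Lipschitz for each $\varepsilon>0$, and so is $\sqrt C$. Combining the two Lipschitz bounds,
\begin{equation}\label{eq:two}
\sqrt{C(\tilde x)}\le\sqrt{C(x)}+K\|\tilde u-x\|,\qquad
\sqrt{C(\tilde x)}\le\sqrt{C(\hat x)}+K\|\tilde u-u\|.
\end{equation}

Put $r_t=\|u_t-x_t\|$ and $s_t=\|\tilde u_t-x_t\|$. Since $s_t\le\theta D_t$, the update keeps $D_t^2$ nonnegative, and it telescopes to
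\begin{equation}\label{eq:budget}
\sum_{t\le n}s_t^2=\theta^2\Big(\sum_{t\le n}r_t^2-D_{n+1}^2\Big)\qquad(1\le n\le T).
\end{equation}
Strong convexity gives $\mu\sum_tr_t^2\le F(x)\le C(x)$. Hence $\|\tilde u-x\|^2\le\theta^2C(x)/\mu$, and the first claim follows from \eqref{eq:two}.

Now let $\hat u=u$, so that $\|u_t-\tilde u_t\|=r_t-s_t$. If $\tilde u=u$, there is nothing to prove. Otherwise let $n$ be the last round with $\tilde u_n\ne u_n$. Then $s_n=\theta D_n$, so $D_{n+1}=r_n$, and \eqref{eq:budget} gives
\[
\|\tilde u-u\|^2\le\sum_{t\le n}(r_t^2-s_t^2)=(1-\theta^2)\sum_{t<n}r_t^2+r_n^2\le\max\{1-\theta^2,0\}\,\frac{C(x)}\mu+R^2 .
\]
The second claim now follows from \eqref{eq:two}.
\end{proof}

\end{document}
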